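\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\hT}{\widehat{\boldsymbol{\Theta}}}
\newcommand{\hr}{\widehat{\rho}}

\begin{document}

\title{\uppercase{A Short Proof of the Limit Theorem for Group ERADE With Delayed and Missing Responses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhang extended the efficient randomized-adaptive design (ERADE) to trials in which patients enter in groups and responses may be late or missing. This paper gives a short, self-contained proof of their main theorem. The allocation proportion is squeezed between two recent values of the estimated target. When responses are listed in order of arrival, both values are functions of independent and identically distributed sums at random indices, so the classical limit theorems apply directly. The delayed estimator is never compared with a complete-data estimator. As a result, the delay term in the convergence rate disappears, and asymptotic normality holds for every positive exponent in the tail bound on the delays.
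\end{abstract}

\section{Preliminaries}

A response-adaptive design uses the outcomes of earlier patients to steer the allocation toward a target that depends on unknown parameters. Hu and Zhang \cite{HZ} developed the limit theory of doubly adaptive biased coin designs (DBCD), and Hu, Rosenberger and Zhang \cite{HRZ} found a lower bound for the asymptotic variance of the allocation proportion. Hu, Zhang and He \cite{HZH} attained this bound with ERADE, which generalizes Efron's biased coin \cite{Efron}.

The proof in \cite{HZH} goes back to the last time at which a treatment was not over-allocated. Its main task is to bound from above, by $o_P(\sqrt n)$, the subsequent increment of an auxiliary process that combines the drift, the randomization noise and the estimated target. A weighted backward maximal inequality for martingales is proved for this purpose. Yagouti, Degenne and Kaufmann \cite{YDK} carried out the same plan for several treatments through a series of lemmas. Zhang \cite{Z26} treated a larger class of designs by Gaussian approximation, assuming more than two moments. All three proofs concern patients who enter singly and respond at once.

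Delays have required a second argument. Bai, Hu and Rosenberger \cite{BHR} studied them for urn models, Hu et al.\ \cite{HZCC} for DBCD, Zhai et al.\ \cite{ZLZH} for group DBCD, and Mukherjee \cite{Muk} for a multi-arm ERADE. The usual method shows that the sum of the outstanding responses is $o(\sqrt n)$, using $2+\delta$ moments and a power bound on the delay tail; see \cite[Section 7]{Z06}. Zhang and Zhang \cite{ZZ} introduced Group ERADE with delayed and missing responses and stated its limit theorem. They name martingales and stopping times as their method, but the June 2026 version of their paper does not print the proof. The natural comparison is therefore with the two arguments just described.

In this paper we replace both by a squeeze. Up to a negligible error, the allocation proportion lies between the estimated targets at two earlier stages, and the sample size at each of these stages is $1-o(1)$ times the current one. Limit theorems for independent sums are unaffected by a relative change of $o(1)$ in the number of terms. Hence we need no rate for the time since those stages. For the same reason, it is enough that the \emph{number} of outstanding responses is $o(n)$; their values play no part.

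Several ingredients are borrowed. The last-time index, and the observation that the estimated target converges before its limit is identified, come from \cite{HZH}. Representing adaptively collected responses by independent lists is a standard device, used for adaptive allocation by Melfi and Page \cite{MP} and for delayed feedback by Joulani, Gy\"orgy and Szepesv\'ari \cite[Lemma 4]{JGS}. The treatment of random indices is that of Anscombe \cite{Ans} and R\'enyi \cite{Ren}. We prove the versions that we use.

Section 2 describes the design and states the theorem, and Section 3 contains closing comments. The complete proof is in the appendix.

\section{Group ERADE with Delayed and Missing Responses}

We recall the design of \cite{ZZ} in lighter notation. Patients are numbered consecutively, the subscript $\tau_j$ is shortened to $j$, and the superscript $dm$ is omitted.

\subsection{Framework}

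There are two treatments, $k=1,2$. Group $j$ contains a random number $\chi_j\ge1$ of patients and enters at time $t^{(j)}$, where $t^{(1)}<t^{(2)}<\cdots$. Write $\tau_j=\chi_1+\cdots+\chi_j$, and let $g(i)$ be the group of patient $i$.

\begin{assumption}\label{A1}
There is $\varphi>0$ such that $\chi_j=o(\tau_j^{1/2-\varphi})$ a.s.
\end{assumption}

Let $X_{i,k}$ indicate that patient $i$ receives treatment $k$, and put $N_{j,k}=\sum_{i\le\tau_j}X_{i,k}$. Under treatment $k$ the patient has a response $\xi_{i,k}\in\mathbb R^d$, an indicator $I_{i,k}$ that this response is missing, and a delay $\eta_{i,k}\ge0$. Measured in groups, the delay is
\[
L_{i,k}=\sup\{l\ge0:\ t^{(g(i)+l)}\le t^{(g(i))}+\eta_{i,k}\}.
\]
If $X_{i,k}=1$, we call $(\xi_{i,k},I_{i,k})$ the patient's \emph{report}. It is \emph{due} at stage $j$ if $g(i)+L_{i,k}\le j$, whether or not the response is missing. Let $D_{j,k}$ be the set of patients on treatment $k$ whose reports are due at stage $j$, and define
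\[
R_{j,k}=|D_{j,k}|,\qquad
T_{j,k}=\sum_{i\in D_{j,k}}(1-I_{i,k}),\qquad
S_{j,k}=\sum_{i\in D_{j,k}}(1-I_{i,k})\xi_{i,k}.
\]
Thus $T_{j,k}$ and $S_{j,k}$ are the number and the sum of the responses available when group $j+1$ enters. Fix $\alpha\in[0,1)$, initial values $\theta_{0,k}$, and a target function $\rho:\mathbb R^{2d}\to(0,1)$.

\medskip
Initial Step: Groups 1 and 2 are allocated by restricted randomization.

Estimation Step: At stage $j$, compute
\[
\widehat\theta_{j,k}=\frac{S_{j,k}+\theta_{0,k}}{T_{j,k}+1},\qquad
\hT_j=(\widehat\theta_{j,1},\widehat\theta_{j,2}),\qquad \hr_j=\rho(\hT_j).
\]

Allocation Step: Given the past, each patient of group $j+1$ receives treatment 1 with probability
\begin{equation}\label{rule}
p_{j+1}=\begin{cases}
\alpha\hr_j,& N_{j,1}/\tau_j>\hr_j,\\
\hr_j,& N_{j,1}/\tau_j=\hr_j,\\
1-\alpha(1-\hr_j),& N_{j,1}/\tau_j<\hr_j.
\end{cases}
\end{equation}

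Repeated Step: The last two steps are performed for $j=2,3,\ldots$.

\medskip
Assignments within a group may be dependent. In particular, one may toss a coin for each patient or a single coin for the whole group.

In \cite[Section 2.2]{ZZ}, a patient's response, missing indicator and delay are independent given the past. We make the underlying model explicit as follows. The trial is driven by three mutually independent sources of randomness.
\begin{itemize}
\item[(a)] The outcomes $(\xi_{i,k},I_{i,k})_{k=1,2}$ are independent and identically distributed (i.i.d.) over patients. Each $I_{i,k}$ is Bernoulli with parameter $\beta_k<1$ and is independent of $\xi_{i,k}$.
\item[(b)] The assignments use fresh random numbers for each group.
\item[(c)] A background random element $W$ determines the group sizes and entry times. A patient's delays are functions of $W$ and, possibly, of the assignments and responses observed before that patient enters.
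\end{itemize}
So delays carry no information about outcomes not yet seen. Group sizes, entry times and delays may depend on one another and need not be identically distributed.

\subsection{Asymptotic Properties}

\begin{condition}\label{C1}
For $k=1,2$, $\E\|\xi_{1,k}\|^2<\infty$ and $\theta_k=\E\xi_{1,k}$.
\end{condition}

\begin{condition}\label{C2}
The function $\rho$ is continuous, and it is differentiable at $\bT=(\theta_1,\theta_2)$.
\end{condition}

\begin{assumption}\label{A2}
There is $\phi>0$ such that, as $l\to\infty$,
\[
\sup_{i,k}\PP(L_{i,k}\ge l\mid\chi_1,\chi_2,\ldots)=O(l^{-\phi})\quad\text{a.s.}
\]
\end{assumption}

In \cite{ZZ} the tail is $o(\tau_l^{-\phi})$, and hence $o(l^{-\phi})$. We read this bound as uniform over patients and, since it involves $\tau_l$, as conditional on the group sizes. The further conditioning on $I_{i,k}=0$ used there has no effect, by independence.

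Put $\nu=\nu_1=\rho(\bT)$, $\nu_2=1-\nu$ and $V_k=\operatorname{Var}(\xi_{1,k})$. Let $\nabla\rho$ be the gradient at $\bT$, and set
\[
\mathbf V^{mis}=\operatorname{diag}\Big(\frac{V_1}{(1-\beta_1)\nu_1},\frac{V_2}{(1-\beta_2)\nu_2}\Big),
\qquad \sigma^2_{mis}=(\nabla\rho)'\,\mathbf V^{mis}\,\nabla\rho .
\]

\begin{theorem}\label{main}
Suppose that Conditions \ref{C1} and \ref{C2} and Assumptions \ref{A1} and \ref{A2} hold. Then, as $j\to\infty$,
\begin{gather}
\hT_j-\bT=O\Big(\sqrt{\tau_j^{-1}\log\log\tau_j}\Big)\quad\text{a.s.},\label{r1}\\
|N_{j,1}-\tau_j\hr_j|+|N_{j,1}-\tau_j\nu|=O\big(\sqrt{\tau_j\log\log\tau_j}\big)\quad\text{a.s.},\label{r2}\\
\sqrt{\tau_j}\,(N_{j,1}/\tau_j-\nu)\xrightarrow{D}\mathrm N(0,\sigma^2_{mis}).\label{r3}
\end{gather}
In addition, $N_{j,1}-\tau_j\hr_j=o_P(\sqrt{\tau_j})$ and $\sqrt{\tau_j}(\hT_j-\bT)\xrightarrow{D}\mathrm N(0,\mathbf V^{mis})$.
\end{theorem}

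\begin{remark}
Theorem 2.1 of \cite{ZZ} states \eqref{r1} with the additional error term
\begin{equation}\label{extra}
o\big(\tau_j^{\varphi'-1}(\log\tau_j)^2\big),\qquad
\varphi'=\frac{2+\varepsilon_0}{2+\varepsilon_0+(1+\varepsilon_0)\phi}.
\end{equation}
It states the first bound in \eqref{r2}, and \eqref{r3}, for $\phi>(2+\varepsilon_0)/(1+\varepsilon_0)$. Theorem \ref{main} contains these statements for every $\varepsilon_0>0$. The efficiency statement, Theorem 2.2 of \cite{ZZ}, follows by substituting the inverse Fisher information for $V_k$. The Bahadur representation and the second derivative of $\rho$ assumed in \cite{ZZ} are not needed.
\end{remark}

\begin{remark}
The independence of a delay from the patient's own response is needed for the theorem of \cite{ZZ} itself. Take $\chi_j=1$, $t^{(j)}=j$, $\beta_k=0$, $\rho\equiv1/2$ and $\alpha=0$. Successive pairs of patients are then split between the treatments, independently of the outcomes. Let $\PP(\xi_{i,k}>x)=x^{-3}$ for $x\ge1$, and let $\eta_{i,k}=\xi_{i,k}^{12}$. Then $\PP(L_{i,k}\ge l)=l^{-1/4}$, so $\phi=0.24$ is allowed. The group sizes have all moments, so $\varepsilon_0=10$ is allowed. Given the assignments, $S_{j,1}-\theta_1T_{j,1}$ is a sum of independent terms, with variance $O(j)$ and mean
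\[
-\tfrac32\sum_{l=1}^jX_{j+1-l,1}\,(l^{-1/6}-l^{-1/4})\sim-\tfrac9{10}\,j^{5/6}.
\]
Hence $|\widehat\theta_{j,1}-\theta_1|\ge\frac12j^{-1/6}$ with probability tending to one. Since $1-\varphi'>0.18$, the bound \eqref{r1} fails even with the term \eqref{extra} added.
\end{remark}

\section{Concluding Remarks}

Each feature of the design enters the proof in a simple way. Grouping adds an error of $o(\sqrt{\tau_j})$ patients to the squeeze. Missingness multiplies each term of an i.i.d.\ sum by a Bernoulli variable. Delay changes the number of terms in that sum by $o(\tau_j)$.

Assumption \ref{A2} is used only for the last of these facts, which is Lemma \ref{backlog} below. Within the model of Section 2.1, the theorem therefore holds for any delay mechanism under which the fraction of outstanding reports tends to zero almost surely.

\section{Appendix}

Besides the strong law and the central limit theorem for i.i.d.\ vectors, we use three classical facts. If $Z(n)$ are the partial sums of centered i.i.d.\ vectors with finite second moment, then $Z(n)=O(\sqrt{n\log\log n})$ a.s.\ \cite{HW}. The same sums satisfy Kolmogorov's inequality,
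\[
\PP\Big(\max_{m\le n}\|Z(m)\|>x\Big)\le n\,\E\|Z(1)\|^2/x^2 .
\]
Finally, martingale differences with $|Y_h|\le c_h$ for constants $c_h$ satisfy Azuma's inequality \cite{Az},
\[
\PP\Big(\Big|\sum_{h\le n} Y_h\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_{h\le n} c_h^2}\Big).
\]

Write $\chi_j^*=\max_{h\le j}\chi_h$ and $r_j=\chi_j^*\log\tau_j$. By Assumption \ref{A1}, both are $o(\sqrt{\tau_j})$ a.s.

\subsection{Reduction to Independent Sums}

\begin{lemma}\label{backlog}
For $k=1,2$, $N_{j,k}-R_{j,k}=o(\tau_j)$ a.s.
\end{lemma}

\begin{proof}
By Assumption \ref{A2}, the series $\sum_i i^{-1}\mathbf 1\{L_{i,k}\ge\sqrt i\}$ has finite conditional expectation given the group sizes, so it converges a.s. By Kronecker's lemma, only $o(\tau_j)$ of the first $\tau_j$ patients have $L_{i,k}\ge\sqrt i$. Any other patient counted in $N_{j,k}$ but not in $R_{j,k}$ has $j-g(i)<L_{i,k}<\sqrt{\tau_j}$, and so belongs to one of the last $\lceil\sqrt{\tau_j}\rceil$ groups. These groups contain at most $\lceil\sqrt{\tau_j}\rceil\chi_j^*=o(\tau_j)$ patients.
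\end{proof}

From now on we condition on $W$, so that the group sizes are constants. It suffices to prove the theorem for almost every value of $W$. Indeed, the limit laws do not involve $W$, so the unconditional statements follow by bounded convergence.

For $k=1,2$, take a list $(\xi^*_{m,k},I^*_{m,k})_{m\ge1}$ of i.i.d.\ copies of $(\xi_{1,k},I_{1,k})$. The two lists are independent of each other and of the random numbers. Order the reports of the trial by the stage at which they fall due, breaking ties by patient number.

\begin{lemma}\label{lists}
The law of the process $(N_{j,k},R_{j,k},T_{j,k},S_{j,k})_{j,k}$ is unchanged if the trial is run with the $m$th entry of list $k$ as the $m$th report on treatment $k$, for all $m$ and $k$.
\end{lemma}

\begin{proof}
Fix the random numbers, and open the reports one at a time in the order above. The reports already opened determine the course of the trial until the next opening, including its label $(i,k)$, that is, its patient and treatment. Thus the event that the first $n+1$ labels are $(i_1,k_1),\ldots,(i_n,k_n),(i,k)$ depends only on the outcomes of patients $i_1,\ldots,i_n$, and $i$ is not one of these patients. Given all that has been opened, the next report therefore has the law of $(\xi_{1,k},I_{1,k})$. In the trial run from the lists, the first unused entry of list $k$ has this same conditional law. By induction, the sequence of opened reports has the same law in both trials. The process is the same function of this sequence in both.
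\end{proof}

We may therefore work with the trial run from the lists. Put
\[
Z_k(n)=\sum_{m\le n}(1-I^*_{m,k})(\xi^*_{m,k}-\theta_k).
\]
The terms are i.i.d.\ with mean zero and covariance $(1-\beta_k)V_k$, and
\begin{equation}\label{rep}
\widehat\theta_{j,k}-\theta_k=\frac{Z_k(R_{j,k})+\theta_{0,k}-\theta_k}{T_{j,k}+1},
\qquad T_{j,k}=\sum_{m\le R_{j,k}}(1-I^*_{m,k}).
\end{equation}
The integers $R_{j,k}$ are nondecreasing in $j$. If they are bounded, $\widehat\theta_{j,k}$ is eventually constant. If they are unbounded, $\widehat\theta_{j,k}\to\theta_k$ by the strong law. Since $\rho$ is continuous with values in $(0,1)$, there is a possibly random $u$ such that
\begin{equation}\label{conv}
\hr_j\to u\in(0,1)\quad\text{a.s.}
\end{equation}

\subsection{The Squeeze}

Let $a_j$ be the last stage $l\in[2,j]$ with $N_{l,1}\ge\tau_l\hr_l$, and let $b_j$ be the last with $N_{l,1}\le\tau_l\hr_l$. In either case use the value $2$ if there is no such stage.

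\begin{lemma}\label{squeeze}
Almost surely, $\tau_{a_j}/\tau_j\to1$, $\tau_{b_j}/\tau_j\to1$, and
\begin{equation}\label{sq}
\hr_{a_j}-o(\tau_j^{-1/2})\ \le\ N_{j,1}/\tau_j\ \le\ \hr_{b_j}+o(\tau_j^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The process $M_j=N_{j,1}-N_{2,1}-\sum_{h=3}^j\chi_hp_h$, $j\ge2$, is a martingale with $|M_h-M_{h-1}|\le\chi_h$. For $2\le l<j$ we have $\sum_{h=l+1}^j\chi_h^2\le\chi_j^*(\tau_j-\tau_l)$. By Azuma's inequality, the bound
\begin{equation}\label{az}
|M_j-M_l|\le4\sqrt{r_j(\tau_j-\tau_l)}
\end{equation}
fails with probability at most $2\tau_j^{-8}\le2j^{-8}$. By the Borel--Cantelli lemma, almost surely \eqref{az} holds for all large $j$ and all $2\le l\le j$. Fix a sample path on which this and \eqref{conv} hold. The rest of the argument is deterministic.

First, $b_j\to\infty$. Otherwise $N_{j,1}/\tau_j>\hr_j$ for all large $j$, so $p_j\to\alpha u$. Since $M_j=o(\tau_j)$ by \eqref{az}, we would get $N_{j,1}/\tau_j\to\alpha u<u=\lim\hr_j$, a contradiction.

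Put $c=(1-\alpha)u/3>0$ and write $b=b_j$. For large $j$, we have $N_{b,1}\le\tau_b\hr_b$, and \eqref{conv} gives $0\le\alpha\hr_h\le\hr_b-2c$ for all $h\ge b$. By the choice of $b$, groups $b+2,\ldots,j$ are allocated by the first line of \eqref{rule}. Group $b+1$, if $b<j$, has at most $\chi_j^*$ patients. Also, by the arithmetic--geometric mean inequality, the right side of \eqref{az} is at most $c(\tau_j-\tau_l)+4r_j/c$. Hence
\begin{align*}
N_{j,1}&=N_{b,1}+\sum_{h=b+1}^j\chi_hp_h+(M_j-M_b)\\
&\le\tau_b\hr_b+\chi_j^*+(\hr_b-2c)(\tau_j-\tau_b)+c(\tau_j-\tau_b)+4r_j/c\\
&=\tau_j\hr_b-c(\tau_j-\tau_b)+o(\sqrt{\tau_j}).
\end{align*}
Dropping the term $-c(\tau_j-\tau_b)$ gives the upper bound in \eqref{sq}. Moreover, either $b=j$, or $N_{j,1}>\tau_j\hr_j$ and the same inequality gives
\[
c\,(1-\tau_b/\tau_j)\le\hr_b-\hr_j+o(1)=o(1).
\]
Thus $\tau_{b_j}/\tau_j\to1$.

Interchanging the treatments replaces $N_{j,1},\hr_j,p_j,M_j$ by $\tau_j-N_{j,1},1-\hr_j,1-p_j,-M_j$. It preserves \eqref{rule} and exchanges $a_j$ with $b_j$. This proves the statements about $a_j$.
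\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Consistency.} By \eqref{conv} and Lemma \ref{squeeze}, $N_{j,1}/\tau_j\to u$ a.s. By Lemma \ref{backlog}, $R_{j,1}/\tau_j\to u$ and $R_{j,2}/\tau_j\to1-u$. Both counts are therefore unbounded, so $\hT_j\to\bT$ and $u=\nu$. With the strong law for $T_{j,k}$, this yields
\begin{equation}\label{counts}
R_{j,k}/\tau_j\to\nu_k,\qquad T_{j,k}/\tau_j\to(1-\beta_k)\nu_k>0\quad\text{a.s.}
\end{equation}

\emph{Almost sure rates.} Insert \eqref{counts} and the law of the iterated logarithm for $Z_k$ into \eqref{rep}. This gives \eqref{r1}. By differentiability, $\hr_j-\nu=O(\lambda_j)$ a.s., where $\lambda_j=(\tau_j^{-1}\log\log\tau_j)^{1/2}$. By Lemma \ref{squeeze}, $\lambda_{a_j}\sim\lambda_{b_j}\sim\lambda_j$, so both ends of \eqref{sq} are $\nu+O(\lambda_j)$. This proves \eqref{r2}.

\emph{Asymptotic normality.} Let $l_j$ be any one of $a_j$, $b_j$ and $j$, and let $n_{j,k}=\lfloor\nu_k\tau_j\rfloor$, which is not random. By Lemma \ref{squeeze}, the limits \eqref{counts} also hold for $R_{l_j,k}/\tau_j$ and $T_{l_j,k}/\tau_j$. For $\varepsilon,\delta>0$, Kolmogorov's inequality on each side of $n_{j,k}$ gives
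\[
\PP\big(\|Z_k(R_{l_j,k})-Z_k(n_{j,k})\|>\varepsilon\sqrt{\tau_j}\big)
\le\PP\big(|R_{l_j,k}-n_{j,k}|>\delta\tau_j\big)+\frac{2\delta\operatorname{tr}V_k}{\varepsilon^2}.
\]
This bound holds however the index depends on the lists. Letting $j\to\infty$ and then $\delta\to0$ shows that $Z_k(R_{l_j,k})=Z_k(n_{j,k})+o_P(\sqrt{\tau_j})$. The two lists are independent, so the central limit theorem gives
\[
G_j:=\Big(\frac{Z_k(n_{j,k})}{(1-\beta_k)\nu_k\sqrt{\tau_j}}\Big)_{k=1,2}
\xrightarrow{D}\mathrm N(0,\mathbf V^{mis}).
\]
By \eqref{rep} and the differentiability of $\rho$,
\[
\sqrt{\tau_j}\,(\hT_{l_j}-\bT)=G_j+o_P(1),\qquad
\sqrt{\tau_j}\,(\hr_{l_j}-\nu)=(\nabla\rho)'G_j+o_P(1).
\]
The vector $G_j$ is the same for all three choices of $l_j$. Using $l_j=a_j$ and $l_j=b_j$ in \eqref{sq}, we obtain
\[
\sqrt{\tau_j}\,(N_{j,1}/\tau_j-\nu)=(\nabla\rho)'G_j+o_P(1),
\]
which proves \eqref{r3}. The choice $l_j=j$ gives the last two assertions of the theorem. \qed

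\end{document}
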